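# Recovering Joint Probability from Pairwise Marginals: When Can the Variables Be Split, and When Need They Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim and Fu showed that a joint probability mass function (PMF) with $F$ latent states can be recovered from pairwise marginals if the variables can be split into two sufficiently scattered groups. This work asks when such a splitting exists and how far it is needed. Both questions are answered in terms of the *redundancy* $K$, the least number of variables whose removal destroys sufficient scattering. The redundancy that guarantees recovery is $\Theta(F)$. Specifically, $K\ge F+1$ always suffices, while some models with bounded alphabets and $K=\Omega(F)$ are not recoverable. The redundancy that guarantees a splitting is asymptotically $\lfloor (F-1)/2\rfloor\log_2 L$, where $L$ is the total alphabet size, and a random splitting attains this threshold. At half the threshold, there are still recoverable models for which the cross marginals of no splitting determine the joint PMF. Finally, if $K\ge F+r+1$, any exact fit with $r\ge1$ surplus states gives the correct joint PMF of all but $r-1$ variables.

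## 1. Introduction

Estimating the joint PMF of many discrete random variables (RVs) is a basic task in signal processing and machine learning, and it is infeasible without structure. Kargas *et al.* [2] showed that a low-rank joint PMF can be assembled from three-dimensional marginals. Ibrahim and Fu [1] then showed that pairwise marginals, which are easier to estimate, can be enough. Building on work in crowdsourcing [3], they divide the variables into two groups and arrange the cross marginals in one matrix. If both groups are sufficiently scattered, this matrix has a unique nonnegative matrix factorization (NMF) [4].

Finding a good splitting is named as a challenge in [1]. The coupled NMF criterion proposed there avoids the search, but its guarantee still assumes that a good splitting exists. One would like to replace this assumption by a plainer one: the variables are sufficiently scattered as a whole, and no small set of them is indispensable.

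Related results do not settle the matter. The crowdsourcing method in [5] imputes missing blocks and applies symmetric NMF, but its factors are square and nonsingular. The pairwise results in [6] assume linearly independent components along each coordinate. Both settings exclude ranks larger than the alphabet sizes, which is the case that motivates [1]. The scattering conditions in [7] concern the full tensor.

**Contributions.** Our results are as follows.

• **The Recoverability Threshold.** Redundancy $F+1$ guarantees recovery for any number of variables and any alphabets. The order is optimal, so the splitting assumption of [1] cannot be replaced by any redundancy sublinear in $F$.

• **The Splitting Threshold.** We determine the redundancy that forces a splitting, including the leading constant. It grows with the problem size even for three latent states and ternary variables.

• **Unknown Rank.** We give a sharp bound on the number of variables affected by surplus latent states.

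**Notation.** $[N]=\{1,\dots,N\}$, $e_f$ is the $f$th unit vector, $\|\cdot\|$ is the Euclidean norm, and $D(x)={\rm Diag}(x)$. The probability simplex in $\mathbb R^F$ is $\Delta$, and

$$\mathcal H=\{y:\mathbf 1^\top y=1\},\qquad \Sigma=\{y\in\mathcal H:\|y\|=1\}\setminus\{e_1,\dots,e_F\}.$$

Throughout, $F\ge3$ and $m=\lfloor (F-1)/2\rfloor$. The constant in $O_F(\cdot)$ may depend on $F$.

## 2. Background

### 2.1 Pairwise Marginals

Let $Z_n$ have $I_n$ symbols, and put $L=\sum_n I_n$. A *model* with $F$ states consists of a prior $\lambda>0$ and column-stochastic matrices $A_n\in\mathbb R^{I_n\times F}$. Its joint PMF and pairwise marginals are

$${\sf Pr}(i_1,\dots,i_N)=\sum_{f=1}^F\lambda(f)\prod_{n=1}^NA_n(i_n,f),\qquad X_{jk}=A_jD(\lambda)A_k^\top\quad(j\ne k).$$

For $\mathcal S\subseteq[N]$, let $A_{\mathcal S}$ be the vertical stack of the $A_n$ with $n\in\mathcal S$. A *splitting* is a partition $[N]=\mathcal S_1\cup\mathcal S_2$. Its cross marginals form the matrix

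$$\widetilde X=A_{\mathcal S_1}D(\lambda)A_{\mathcal S_2}^\top .$$

### 2.2 Sufficient Scattering and Splitting

**Definition 1** [4]. A matrix $H\ge0$ with $F$ columns is *sufficiently scattered* if:

- (S1) $Hy\ge0$ implies $\mathbf 1^\top y\ge\|y\|$;
- (S2) equality in (S1) holds only for nonnegative multiples of the $e_f$.

Condition (S1) is the dual form of the cone inclusion in [1], and it implies that $H$ has full column rank. The second condition is stated in a slightly weaker form in [1]. Our counterexamples cover both forms, because the sets shown not to be scattered violate (S1).

Call $\mathcal S$ *scattered* if $A_{\mathcal S}$ is sufficiently scattered. Call a model *splittable* if some splitting has two scattered groups. By [1, Theorem 2], the matrix $\widetilde X$ of such a splitting determines the model up to relabeling of the states. Our question is the following.

> Suppose that the variables remain scattered after any few of them are removed. Must the model be splittable? Must its joint PMF be recoverable?

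## 3. Proposed Approach

### 3.1 Redundancy

**Definition 2.** The *redundancy* $K$ of a model is the least number of variables whose removal leaves a set that is not scattered.

Say that variable $n$ *accepts* $y$ if $A_ny\ge0$, and *rejects* $y$ otherwise. Let $\nu(y)$ be the number of variables that reject $y$.

**Fact 1.** A set is scattered if and only if every $y\in\Sigma$ is rejected by one of its variables. Hence $K=\min_{y\in\Sigma}\nu(y)$.

*Proof:* By rescaling, (S2) holds exactly when no point of $\Sigma$ is accepted by the whole set. It remains to show that (S2) implies (S1). Suppose that $y$ is accepted and $\mathbf 1^\top y<\|y\|$. Since $F\ge3$, there is $x>0$ outside every ${\rm span}(y,e_f)$. The open segment from $x$ to $y$ contains an accepted point $u$ with $\mathbf 1^\top u=\|u\|$. This point is not a multiple of any $e_f$, so (S2) fails. $\square$

Each row of $A_n$ rejects an open spherical cap. Thus the variables cover $\Sigma$ at least $K$ times, and the splitting problem asks for two disjoint subcovers.

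### 3.2 Challenges

If the blocks $A_nD(\lambda)A_n^\top$ were known, $K\ge1$ would suffice for recovery, by the uniqueness of symmetric NMF [4]. These blocks are not marginals. Since every splittable model has $K\ge2$, a natural guess is that $K\ge2$ compensates for their absence.

The analogous guess is correct for separability. Suppose that each state $f$ has two anchors, meaning symbols emitted only by $f$, in different variables. In a competing $F$-state model, some state $g(f)$ emits both. An anchor of $f'\ne f$ lies in a different variable from one of the two and never co-occurs with it, so $g(f)$ cannot emit it. Hence $g$ is a bijection that preserves anchors. Conditioning on the anchors reveals every $A_n(:,f)$, and then $\lambda(f)$.

For sufficient scattering, the guess fails by a factor of order $F$.

### 3.3 Recoverability Analysis

**Theorem 1 (Recoverability).** *Let $r\ge0$, and consider an $F$-state model with $K\ge F+r+1$. Suppose that another model, with at most $F+r$ states, has the same pairwise marginals.*

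*(a) If $r=0$, the two models agree up to relabeling of the states.*

*(b) In general, the two joint PMFs agree after at most $\max\{r-1,0\}$ variables are marginalized out.*

Appendix A gives the proof. It combines a block version of the row-deletion arguments of factor analysis [8], [9] with a rectangular version of the norm argument in [4].

**Remark 1.** The count $r-1$ is sharp for $2\le r\le F$. Append $r$ independent fair bits to a model as in Theorem 1. Let $O$ be an $r\times r$ orthogonal matrix with no zero entry. Divide each state $f\le r$ into two equally likely states, in which the $n$th new bit has mean $\frac12\pm\varepsilon O(n,f)/\sqrt{\lambda(f)}$. This preserves all pairwise marginals.

After any $r-2$ variables are removed, two new bits $n,n'$ remain. The probability that both equal one and that an old variable $Z_j$ equals $i$ has changed by $\varepsilon^2\sum_{f\le r}O(n,f)O(n',f)A_j(i,f)$. This is nonzero for some remaining $(j,i)$, because the remaining old stack has full column rank.

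The next result shows that linear redundancy is necessary.

**Theorem 2 (Non-recoverability).** *There are absolute constants $c_*>0$ and $I_*$ such that, for all large $F$, some $F$-state model has $K\ge c_*F$ and $I_n\le I_*$ for all $n$, yet shares its pairwise marginals with a continuum of $F$-state models whose joint PMFs are distinct.*

The proof, in Appendix B, attaches variables to two orthonormal bases of one subspace. Stretching one basis and shrinking the other preserves every pairwise marginal. The difficulty is to keep this deformation nonnegative while making the model redundantly scattered, and Kashin's theorem [10] provides the room to do both.

## 4. Splitting Algorithm and Performance Analysis

### 4.1 Random Splitting

Assign each variable to $\mathcal S_1$ or $\mathcal S_2$ by an independent fair coin. The following guarantee needs no generative assumption on the $A_n$.

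**Theorem 3.** *The probability that the two groups are not both scattered is at most*

$$4\left(e+\frac{eK}{F-1}\right)^{F-1}(L+F)^{m}\,2^{-K}.$$

The proof, in Appendix C, uses the sampling argument of Clarkson and Shor [11] and the upper bound theorem for polytopes [12].

### 4.2 Optimality

In the worst case, no choice of splitting does substantially better.

**Theorem 4.** *For all $F\ge3$ and $k\ge3$, there are models with uniform prior of each of the following kinds.*

*(a) The model is not splittable, $K\ge m(k-1)$, and $L=O(F^4k^52^k)$.*

*(b) The model is not splittable, $K\ge m(k-1)$, $L=O(F^4k4^k)$, and $I_n\le3$ for all $n$.*

*(c) For every splitting, another $F$-state model has the same $\widetilde X$ and a different joint PMF. Here $K\ge\lceil m/2\rceil(k-1)$ and $L=O_F(k^52^k)$.*

Appendix D gives the proof. Let $K_{\rm rec}(F)$ be the least redundancy that guarantees recovery of the joint PMF among $F$-state models. Let $K_{\rm split}(F,L)$ be the least redundancy that guarantees splittability when there are at most $L$ symbols in total.

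**Corollary 1.** *For $L\ge F$,*

$$K_{\rm rec}(F)=\Theta(F),\qquad K_{\rm split}(F,L)=\Big\lfloor\frac{F-1}2\Big\rfloor\big(\log_2L\pm O(\log F+\log\log L)\big).$$

*Proof:* Theorems 1 and 2 give the first claim. The bound in Theorem 3 is below one when $K\ge m\log_2L+CF\log(2+\log L)$, for a large absolute constant $C$. For the lower bound, use the largest $k$ that Theorem 4(a) allows. If no $k\ge3$ is allowed, the lower bound is trivial. $\square$

### 4.3 More Discussions

For large $k$, every model in Theorem 4 is recoverable by Theorem 1, although the criterion of [1] does not apply. Part (c) shows that this is more than the failure of a sufficient condition: discarding the within-group marginals loses information under every splitting. The two criteria are incomparable, since a splittable model may have $K=2$ and [1] uses only cross marginals.

Multiple coverings that cannot be decomposed are known in discrete geometry [13], [14]. We borrow the tree set system of [13] and Erdős's random set system [15]. The new step is to realize $m$ coupled systems at once with nonnegative rows, so that their multiplicities add and match Theorem 3.

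## 5. Conclusion

Redundancy of order $F$ is necessary and sufficient to guarantee joint PMF recovery from pairwise marginals. Guaranteeing a splitting costs a further logarithmic factor, whose leading constant we determined. All results concern exact marginals. The constant $c_*$ is small, and the number of variables in Theorem 2 has not been optimized. Factors of two remain between Theorem 3 and parts (b) and (c) of Theorem 4, and our lower bounds do not cover purely binary models.

## Appendix A. Proof of Theorem 1

Let the competing model be $(\mu,\{B_n\})$. Put $U_n=A_nD(\lambda)^{1/2}$ and $V_n=B_nD(\mu)^{1/2}$, with stacks $U$ and $V$. Then $\Gamma=VV^\top-UU^\top$ is block diagonal, with blocks $\Gamma_n$.

**Step 1) Most blocks vanish.** The one-dimensional marginals agree, so $V\sqrt\mu=U\sqrt\lambda$. Therefore

$$\Gamma=V\big(I-\sqrt\mu\sqrt\mu^{\top}\big)V^\top-U\big(I-\sqrt\lambda\sqrt\lambda^{\top}\big)U^\top$$

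has at most $F-1$ negative eigenvalues. The set $\mathcal S=\{n:\Gamma_n\succeq0\}$ thus omits at most $F-1$ variables. Both summands in $V_{\mathcal S}V_{\mathcal S}^\top=U_{\mathcal S}U_{\mathcal S}^\top+\Gamma_{\mathcal S}$ are positive semidefinite, so their ranges lie in a common space of dimension at most $F+r$.

Suppose that $r+1$ blocks of $\Gamma_{\mathcal S}$ are nonzero, and take a nonzero range vector supported on each. The other variables of $\mathcal S$ omit at most $F+r<K$ variables, so their stack has rank $F$. The $r+1$ vectors and the columns of $U_{\mathcal S}$ are then linearly independent, a contradiction. Hence $\mathcal S_0=\{n:\Gamma_n=0\}$ omits at most $F+r-1$ variables, and is scattered.

**Step 2) At most $r$ variables are exceptional.** Since $U_{\mathcal S_0}$ has full column rank and $V_{\mathcal S_0}V_{\mathcal S_0}^\top=U_{\mathcal S_0}U_{\mathcal S_0}^\top$, we have $V_{\mathcal S_0}=U_{\mathcal S_0}Q$ with $QQ^\top=I_F$. For every $n$, the identity $V_nV_{\mathcal S_0}^\top=U_nU_{\mathcal S_0}^\top$ gives

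$$V_nQ^\top=U_n.\tag{1}$$

Let $E_n=V_n-U_nQ$. Then $E_nQ^\top=0$, and $E_jE_k^\top=0$ for $j\ne k$. The row spaces of the $E_n$ are mutually orthogonal in $\ker Q$, which has dimension at most $r$. So $\mathcal T=\{n:E_n\ne0\}$ has at most $r$ elements.

**Step 3) Every competing state copies a true state.** Put $Y=D(\lambda)^{1/2}QD(\mu)^{-1/2}$, so that $B_n=A_nY$ for $n\notin\mathcal T$. Each column $y_g$ lies in $\mathcal H$ and is accepted by all of $\mathcal S_0$. Thus $\|y_g\|\le1$ by (S1). However,

$$\sum_g\mu(g)\|y_g\|^2={\rm tr}\,D(\lambda)=1 .$$

By (S2), $y_g=e_{\phi(g)}$ for some map $\phi$. Equation (1) now reads

$$\sum_{g:\,\phi(g)=f}\mu(g)B_n(:,g)=\lambda(f)A_n(:,f)\qquad\text{for all }n,f.\tag{2}$$

If $r=0$, then $\phi$ is a bijection, which gives (a). In general, retain the variables outside $\mathcal T$ and one variable of $\mathcal T$, if there is one. Grouping the states by $\phi$ and applying (2) shows that the two joint PMFs of these variables coincide. $\square$

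## Appendix B. Proof of Theorem 2

Let $c=c_0/3$, with $c_0$ from Lemma 1 in Appendix E, and let $\eta=c^2/64$. Fix $\gamma\in(0,1)$ such that

$$2\gamma+\sqrt2\,(32\gamma)^{1/4}<\eta c/4.\tag{3}$$

Put $\beta=c\sqrt F/4$ and $d=\lfloor(c\gamma/12)^2F\rfloor$, so that $\beta\gamma\ge3\sqrt d$.

**Step 1) A subspace.** Apply Lemma 1 in dimension $\lfloor F/2\rfloor$. The vectors $z=(x,Ox)$, padded with a zero if $F$ is odd, satisfy

$$\|z\|_1\ge c\sqrt F\,\|z\|.\tag{4}$$

Among them, choose a $d$-dimensional subspace $\mathcal W$ orthogonal to $\mathbf 1$. Let $P$ be the orthogonal projection onto $\mathcal W$.

For $J\subset[F]$ with $|J|\le\eta F$, let $\mathcal A_J$ consist of the vectors that vanish on $J$ and have all other entries in $[\frac12,\frac32]$. For a unit vector $z\in\mathcal W$,

$$\max_{a\in\mathcal A_J}a^\top z=\sum_{f\notin J}\Big(z(f)+\tfrac12|z(f)|\Big)\ge\tfrac12c\sqrt F-\tfrac32\sqrt{|J|}\ge\beta .$$

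By separation, $P\mathcal A_J$ contains the ball of radius $\beta$ in $\mathcal W$.

**Step 2) Two bases.** Lemma 1 gives orthonormal bases $w_1,\dots,w_d$ and $w_{d+1},\dots,w_{2d}$ of $\mathcal W$ such that

$$\sum_j|w_j^\top z|\ge c\sqrt d\,\|z\|\qquad(z\in\mathcal W).\tag{5}$$

For each $f$, choose a unit vector $p_f\in\mathcal W$ of which $Pe_f$ is a nonnegative multiple. Put $b_{jf}=|w_j^\top p_f|$. We may assume that, for every $f$,

$$\#\{j:b_{jf}<\eta/\sqrt d\}\le8\eta d,\qquad\sum_jb_{jf}^4\le32/d.\tag{6}$$

To see this, apply one uniformly random rotation of $\mathcal W$ to both bases, which preserves (5). In either basis, the coordinates of $p_f$ are distributed as $g/\|g\|$, with $g$ standard Gaussian in $\mathbb R^d$. By the fourth-moment Markov inequality, each of the events

$$d/2\le\|g\|^2\le4d,\qquad \textstyle\sum_jg_j^4\le4d,\qquad \#\{j:|g_j|<2\eta\}\le4\eta d$$

fails with probability $O(d^{-2})$. Since $F=O(d)$, a union bound gives (6) for large $F$.

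Let $s_j=1$ for $j\le d$ and $s_j=-1$ otherwise. Put $\epsilon_{jf}=s_j\,{\rm sign}(w_j^\top p_f)$, with ${\rm sign}(0)=1$.

*Claim.* For every $f$ and every unit $z\in\mathcal W$, at least $\gamma d$ of the numbers $\xi_j=\epsilon_{jf}w_j^\top z$ are less than $-\gamma/\sqrt d$.

We have $\sum_j\xi_j^2=\sum_jb_{jf}^2=2$, and

$$\sum_jb_{jf}\xi_j=p_f^\top z-p_f^\top z=0 .$$

By (5), (6) and the Cauchy–Schwarz inequality,

$$\sum_jb_{jf}|\xi_j|\ge\frac{\eta}{\sqrt d}\Big(c\sqrt d-\sqrt{16\eta d}\Big)=\frac{\eta c}2 .$$

The negative $\xi_j$ therefore contribute at least $\eta c/4$ to the last sum. Terms with $|\xi_j|\le\gamma/\sqrt d$ contribute at most $2\gamma$. By Hölder's inequality and (6), any set of at most $\gamma d$ terms contributes at most $\sqrt2(32\gamma)^{1/4}$. The claim now follows from (3).

**Step 3) The model.** Take the uniform prior, and use Fact 2 of Appendix E to build two kinds of variables.

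- *Main variables $j\in[2d]$.* Partition $[F]$ into a bounded number of sets $J$, each of size at most $\eta F$, on which $\epsilon_{jf}$ has a constant value $\epsilon_{jJ}$. The tests of variable $j$ are vectors $a_{jJ}\in\mathcal A_J$ with $Pa_{jJ}=\beta\epsilon_{jJ}w_j$, as provided by Step 1.
- *Auxiliary variables.* For each generator $u$ of the polyhedral cone $\mathcal W^\perp\cap\mathbb R_+^F$, take $d$ binary variables with the single test $u$.

All alphabet sizes are bounded by an absolute constant.

Let $y\in\Sigma$. If $u^\top y<0$ for some generator $u$, then $\nu(y)\ge d$. Otherwise, Farkas' lemma gives $y=\sigma+z$ with $\sigma\ge0$ and $z\in\mathcal W$. Then $\sigma\in\Delta$, and $z\ne0$ because $\Sigma\cap\Delta=\emptyset$.

Let $\sigma(f)=1-\tau$ be the largest entry of $\sigma$. Since $\|\sigma\|\le\sqrt{1-\tau}\le1-\tau/2$, we have $\tau\le2\|z\|$. Take any index $j$ supplied by the claim for $z/\|z\|$, and the set $J$ containing $f$. Then

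$$a_{jJ}^\top y\le\tfrac32\tau+\beta\epsilon_{jf}w_j^\top z<\big(3-\beta\gamma/\sqrt d\big)\|z\|\le0 .$$

Hence $K\ge\gamma d=\Omega(F)$.

**Step 4) The deformation.** The $\mathcal W$-component of every row of main variable $j$ is a multiple of $w_j$. Multiply these components by $t^{s_j}$, where $t\ge1$. Column sums are preserved because $P\mathbf 1=0$. The test $a_{jJ}$ becomes

$$a_{jJ}+(t^{s_j}-1)\beta\epsilon_{jJ}w_j .$$

For $f\in J$, both $t^{s_j}-1$ and $\epsilon_{jJ}w_j(f)$ are zero or have the sign $s_j$, so the new entry is nonnegative. All other entries of the main variables were positive, and remain so for $t$ near one.

Each pairwise probability is $1/F$ times the inner product of two rows of different variables. The $\mathcal W^\perp$-components are unchanged, and auxiliary rows have no $\mathcal W$-component. For two main variables, the $\mathcal W$-components are either orthogonal or scaled by $t$ and $1/t$. All pairwise marginals are therefore independent of $t$.

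Finally, consider a test of main variable 1 and two auxiliary variables with tests $u,u'$. The corresponding three-dimensional probability changes by a nonzero multiple of $(t-1)u^\top D(w_1)u'$. The generators span $\mathcal W^\perp$, since $\mathbf 1\in\mathcal W^\perp$. If all these bilinear forms vanished, $D(w_1)$ would map $\mathcal W^\perp$ into $\mathcal W$ and would have rank at most $2d$. But (4) shows that $w_1$ has at least $c^2F>2d$ nonzero entries. So different values of $t$ give different joint PMFs. $\square$

## Appendix C. Proof of Theorem 3

Put $d=F-1$. For $\mathcal S\subseteq[N]$, let $\mathcal P(\mathcal S)$ be the set of $y\in\mathcal H$ with $y\ge-\mathbf 1$ that all variables of $\mathcal S$ accept. This is a $d$-dimensional polytope with at most $L+F$ facets. By Lemma 2, it has at most $2(L+F)^m$ vertices.

Call $v\in\mathcal H$ *bad* if $\|v\|\ge1$ and $v\notin\{e_1,\dots,e_F\}$. The variables that accept a bad point do not form a scattered set, so $\nu(v)\ge K$. Let $\mathcal V$ be the finite set of bad points that are vertices of some $\mathcal P(\mathcal S)$.

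If $\mathcal S_1$ is not scattered, then $\mathcal P(\mathcal S_1)$ meets $\Sigma$, and it has a bad vertex by Fact 3. This event has probability at most $\sum_{v\in\mathcal V}2^{-\nu(v)}$.

To bound the sum, form $\mathcal S$ by keeping each variable independently with probability $q\le1/2$. Each $v\in\mathcal V$ is determined by $d$ tight constraints, which come from $y\ge-\mathbf 1$ and from at most $d$ variables that accept $v$. If these variables are kept and those rejecting $v$ are not, then $v$ is a vertex of $\mathcal P(\mathcal S)$. Taking expectations gives

$$\sum_{v\in\mathcal V}q^d(1-q)^{\nu(v)}\le2(L+F)^m .$$

Since $2^{-\nu(v)}\le(2-2q)^{-K}(1-q)^{\nu(v)}$, it follows that

$$\sum_{v\in\mathcal V}2^{-\nu(v)}\le2(L+F)^m q^{-d}(2-2q)^{-K}.$$

For $K\ge d$, choose $q=d/(K+d)$ and use $(1-q)^{-K}\le e^d$. A union bound over the two groups gives the theorem. For $K<d$, the stated bound exceeds one. $\square$

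## Appendix D. Proof of Theorem 4

We view a splitting as a red/blue coloring of the variables.

**Step 1) Set systems.** A *gadget* is a finite set with two lists $\mathcal R,\mathcal B$ of $k$-element subsets such that:

- every coloring makes some member of $\mathcal R$ all red or some member of $\mathcal B$ all blue;
- $|R\cap B|\le1$ for all $R\in\mathcal R$ and $B\in\mathcal B$.

A *run* of an element is a maximal block of consecutive members of a list that contain it.

*Grid gadget.* Let $g=2k^2$. A random $k$-subset of $[g]$ lies in a given $k^2$-subset with probability at least $2^{-k}\prod_{j<k}(1-j/k^2)\ge2^{-k-1}$. Draw $g2^{k+1}$ such subsets independently. Since $2^ge^{-g}<1$, there is an outcome in which every $k^2$-subset contains one of them.

In a $g\times g$ grid, place this family in every row to form $\mathcal R$, and in every column to form $\mathcal B$. Every coloring has a row that is at least half red or a column that is at least half blue. So this is a gadget, with $|\mathcal R|+|\mathcal B|=O(k^42^k)$.

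*Tree gadget* [13]. The elements are the words in the letters $\mathsf r,\mathsf b$ with fewer than $k$ of each letter. A *terminal* word is an element extended by a letter that thereby occurs $k$ times. A terminal word ending in $\mathsf r$ contributes to $\mathcal R$ the set of its $k$ prefixes that are followed by $\mathsf r$. The list $\mathcal B$ is defined symmetrically.

Given a coloring, start at the empty word and repeatedly append the color of the current word. The terminal word reached gives the required monochromatic set. Members of $\mathcal R$ and $\mathcal B$ can share only the prefix at which their words diverge. In lexicographic order, each element has one run in each list. There are at most $4^k$ terminal words.

*Coupling.* Take disjoint copies of a gadget, indexed by $(h,h')\in[m]^2$. Append the list $\mathcal R$ of copy $(h,h')$ to list $h$, and its list $\mathcal B$ to list $h'$. This gives $m$ lists $(E_{h,l})_{l\in[M]}$, where $M=m(|\mathcal R|+|\mathcal B|)$. Discard elements that lie in no member. The lists have two properties.

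- **(P1)** Every coloring admits indices $l_1,\dots,l_m$ for which $\bigcup_hE_{h,l_h}$ is monochromatic. Indeed, if some list $h$ has no red member, then copy $(h,h')$ supplies a blue member of list $h'$ for every $h'$.
- **(P2)** Members of $j$ different lists have a union of size at least $j(k-1)$. Indeed, each copy contains at most two of them, and those two share at most one element.

**Step 2) Guard tests.** Let $\omega=e^{2\pi\mathrm i/F}$ and $\hat y(h)=\sum_fy(f)\omega^{hf}$ for $h\in[m]$. For even $F$, let $\tilde y=\sum_f(-1)^fy(f)$. These quantities are affine coordinates on $\mathcal H$. For odd $F$, set $\tilde y=1$. Parseval's identity gives

$$F(\|y\|^2-1)=2\sum_{h=1}^m\big(|\hat y(h)|^2-1\big)+\tilde y^2-1 .\tag{7}$$

For $x\in\mathbb C^m$, let $y_f(x)\in\mathcal H$ be the point with $\hat y(h)=x_h\omega^{hf}$ and $\tilde y=\tilde e_f$. Let $\zeta_0=e^{\pi\mathrm i/F}$ and $b_f=y_f(\zeta_0\mathbf 1)$. By (7), $b_f\in\Sigma$.

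Take $\mathcal G=\{F\}$ for parts (a) and (b), and $\mathcal G=[F]$ for part (c). Let $\mathcal P_0$ be the convex hull of $\Delta$ and the points $b_f+\delta(b_f-\mathbf 1/F)$, $f\in\mathcal G$. Each such $b_f$ is interior to $\mathcal P_0$ in $\mathcal H$. By Fact 3, we can fix $\delta>0$ so small that every $y\in\mathcal P_0\cap\Sigma$ satisfies, for some $f\in\mathcal G$,

$$|\hat y(h)-\zeta_0\omega^{hf}|<1/F\qquad\text{for all }h.\tag{8}$$

Each facet of $\mathcal P_0$ is spanned by $F-1$ vertices. So there are at most $F^2$ facets in (a) and (b), and at most $4^F$ in (c).

Choose distinct points $\zeta_1,\dots,\zeta_M$, in order, on the unit circle within distance $1/F$ of $\zeta_0$. Take them so close to $\zeta_0$ that all points $y_f(\zeta_{l_1},\dots,\zeta_{l_m})$ with $f\in\mathcal G$ are interior to $\mathcal P_0$. Let $\Pi$ be the polygon with vertices $\omega^a$ and $\omega^a\zeta_l$, for $a\in[F]$ and $l\in[M]$.

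For a small $\varepsilon>0$, chosen last, the *guards* are the linear inequalities expressing

$$y\in\mathcal P_0,\qquad|\tilde y|\le1,\qquad\hat y(h)\in(1+\varepsilon)\Pi\quad(h\in[m]).$$

They hold on $\Delta$, so they are tests in the sense of Fact 2. Below, constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ may depend on $F$ and $\Pi$.

Suppose that $y\in\Sigma$ passes all guards. By (7),

$$\sum_h\big(|\hat y(h)|^2-1\big)\ge0 .\tag{9}$$

Since $|\hat y(h)|\le1+\varepsilon$, each $x=\hat y(h)/(1+\varepsilon)\in\Pi$ has $1-|x|^2=O(\varepsilon)$. Write $x$ as a convex combination of vertices. All vertices but a nearest one are at distance bounded below from $x$, so the identity in Fact 3 shows that their total weight is $O(\varepsilon)$. Thus $\hat y(h)$ is within $O(\varepsilon)$ of a vertex.

The only vertices within $2/F$ of $\zeta_0\omega^{hf}$ are the $\zeta_l\omega^{hf}$. By (8), there are therefore $f\in\mathcal G$ and indices $l_h$ with

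$$\hat y(h)=\zeta_{l_h}\omega^{hf}+O(\varepsilon)\qquad\text{for all }h.\tag{10}$$

**Step 3) Parts (a) and (b).** Here $\omega^{hf}=1$ in (10). Realize each guard by $mk$ binary variables. Each gadget element becomes one further variable, with a test for each of its runs. For a run in list $h$, choose a line that strictly separates the corresponding $\zeta_l$ from all other vertices of $\Pi$. The test requires $\hat y(h)$ to lie on the side of the other vertices. That side contains the roots of unity, so the test holds on $\Delta$.

A point of $\Sigma$ that fails a guard is rejected $mk$ times. Any other point of $\Sigma$ satisfies (10), and for small $\varepsilon$ it is rejected by every element of $\bigcup_hE_{h,l_h}$. By (P2), $K\ge m(k-1)$.

Given a coloring, take the indices from (P1), and put

$$y=y_F\big((1+\varepsilon)\zeta_{l_1},\dots,(1+\varepsilon)\zeta_{l_m}\big).$$

For small $\varepsilon$, this point passes all guards and is rejected only by the monochromatic set $\bigcup_hE_{h,l_h}$. By (7), $\|y\|>1$. The group of the other color therefore violates (S1).

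There are $O(F^2M)$ guards and at most $mMk$ runs, so $L=O(F^3kM)$. The grid gadget gives (a). The tree gadget gives (b), since each element has two tests and hence three symbols.

**Step 4) Part (c).** Use the grid gadget. Put all guards into one variable, with matrix $A_0$, and take $mk\ge3$ copies of it. Since $\mathcal P_0$ is bounded, $A_0$ has full column rank. Give each element of $E_{h,l}$ the tests

$${\rm Re}\big(\overline{\omega^a\zeta_l}\;\hat y(h)\big)\le\frac1{1+\varepsilon},\qquad a\in[F].\tag{11}$$

For small $\varepsilon$, such an inequality holds when $\hat y(h)$ equals $z$ or $(1+\varepsilon)z$ for any vertex $z\ne\omega^a\zeta_l$. In particular, it holds on $\Delta$. The total alphabet size is $O_F(k^52^k)$.

Suppose that $y\in\Sigma$ passes the guards. For each $h$, consider the test (11) at the vertex in (10). If $y$ passes it, then $|\hat y(h)|^2\le1-2\varepsilon+O(\varepsilon^2)$. In every case, $|\hat y(h)|^2\le1+2\varepsilon+\varepsilon^2$. For small $\varepsilon$, (9) forces $y$ to fail at least $\lceil m/2\rceil$ of these tests. By (P2), $K\ge\lceil m/2\rceil(k-1)$.

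Now fix a coloring and the indices from (P1), and assume by symmetry that their common color is red. Let $T_\pm$ be the matrices whose $f$th columns are

$$y_f\big((1+\varepsilon)^{\pm1}\zeta_{l_1},\dots,(1+\varepsilon)^{\pm1}\zeta_{l_m}\big).$$

For small $\varepsilon$, every variable accepts the columns of $T_-$, and every blue variable accepts the columns of $T_+$. Replacing $A_n$ by $A_nT_-$ for red $n$, and by $A_nT_+$ for blue $n$, thus gives a valid model.

The real matrices $T_\pm$ are diagonal in the Fourier basis. Their eigenvalues are the numbers $(1+\varepsilon)^{\pm1}\zeta_{l_h}$, their conjugates, and ones. Hence $T_-T_+^\top=I$, and $\widetilde X$ is unchanged under the uniform prior.

Finally, two copies of the guard variable have the same color. Their pairwise marginal changes from $A_0A_0^\top/F$ to $A_0T_\pm T_\pm^\top A_0^\top/F$. These differ, because $A_0$ has full column rank and $T_\pm T_\pm^\top\ne I$. So the joint PMFs differ. $\square$

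## Appendix E. Lemmata

**Lemma 1** (Kashin [10]). *There is an absolute constant $c_0\in(0,1)$ such that, for every $n$, some orthogonal $O\in\mathbb R^{n\times n}$ satisfies $\|x\|_1+\|Ox\|_1\ge c_0\sqrt n\,\|x\|$ for all $x\in\mathbb R^n$.*

**Lemma 2** (McMullen [12]). *A $d$-dimensional polytope with at most $n$ facets has at most $2n^{\lfloor d/2\rfloor}$ vertices.*

A *test* is a vector $a\ge0$, and $y$ *passes* it if $a^\top y\ge0$. Every affine inequality on $\mathcal H$ that holds on $\Delta$ has this form.

**Fact 2.** Given tests $a_1,\dots,a_t$, there is a variable with $t+1$ symbols that accepts a point $y\in\mathcal H$ with $\|y\|\le2$ exactly when $y$ passes all the tests.

*Proof:* Use the rows $\alpha a_1^\top,\dots,\alpha a_t^\top$ and $\mathbf 1^\top-\alpha\sum_ia_i^\top$. For small $\alpha>0$, the last row is positive and has positive inner product with every such $y$. $\square$

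**Fact 3.** For a convex combination $y=\sum_ut_uv_u$,

$$\|y\|^2=\sum_ut_u\big(\|v_u\|^2-\|v_u-y\|^2\big).$$

Consequently, if a polytope contains $y\in\Sigma$, it has a vertex $v\notin\{e_1,\dots,e_F\}$ with $\|v-y\|^2\le\|v\|^2-1$.

*Proof:* The identity follows by expanding the squares. If $\|y\|=1$, some vertex satisfies the stated inequality. That vertex cannot be $e_f$, since the inequality would then give $y=e_f$. $\square$
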